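# STABLE RANK DEPENDENCE UNDER TWO CODINGS IDENTIFIES THE JOINT LAW OF POTENTIAL OUTCOMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Whether a treatment helps or harms an individual depends on the copula of the potential outcomes. Recent work assumes that this copula is the same at every covariate value, finds that it remains unidentified, and optimizes against the worst case. We show that this conclusion depends on making the assumption for exactly one coding of the covariates. Suppose it still holds after some covariate values are merged into one category. Then the joint law of any number of continuous potential outcomes is point identified, under a necessary and sufficient condition on the observed distribution. The assumption is strictly weaker than rank invariance and involves no copula family or dependence parameter. Requiring stability after every merge forces rank invariance or rank reversal. Our proof yields a sampler of complete potential-outcome vectors, and hence a learner whose regret against the true optimal policy vanishes. For two treatments and discrete covariates, the minimax regret is of order $1/(h\sqrt N)$, where $h$ measures the prognostic strength of the merged covariates. We also give bounds for when stability fails.

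## 1 INTRODUCTION

Policy objectives that count individual benefit and harm depend on the joint law of the potential outcomes. Even a randomized trial reveals only its conditional marginals. One can bound the objective (Fan & Park, 2010; Kallus, 2022), or identify it through rank invariance, under which no two individuals change order when the treatment changes (Heckman et al., 1997). The bounds are often wide. Rank invariance prescribes the dependence outright, and data can refute it (Dong & Shen, 2018).

*Policy Learning under Stable Rank Dependence* (Anonymous, 2027) proposes an intermediate assumption: the conditional copula is unknown but does not vary with the covariates. That paper shows that every copula remains compatible with the data, and it learns a maximin policy by optimal transport. Its guarantees concern the worst-case value for two treatments. Multiple and continuous treatments are left open.

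The assumption, however, refers to a particular coding of the covariates. Consider two analysts who both adopt it. One records age in years, and the other pools everyone over 65. This raises a question:

> *If both analysts are right, how much freedom does the copula have left?*

Typically it has none. The analysts agree on everyone aged 65 or less, so they must have the same copula. That copula must therefore reproduce itself when the older groups are mixed. The mixing operation depends only on identified marginals, and we determine exactly when it has a unique fixed point.

Our **contributions** are as follows. (1) We find the identified set under two codings, for any number of treatments, and characterize point identification. (2) We settle the two neighboring cases. One coding improves minimax regret by at most a logarithmic factor over no assumption, and stability under all codings forces perfect rank dependence. (3) We give a learner that targets the true optimal policy without solving any transport problem, and we determine the minimax rate for discrete covariates. (4) We quantify the effect of violations of stability.

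## 2 RELATED WORK

**Identification of the joint law.** Wu & Mao (2025) identify the joint law of categorical outcomes from several trials with common transition probabilities. Koch & Imai (2026) use support restrictions on discrete outcomes. Liang (2026) obtains a coupling of continuous outcomes from a specified rank-stickiness parameter. Braun et al. (2026) use covariate heterogeneity to identify deterministic counterfactual maps. Callaway (2021) and Bodik et al. (2025) obtain bounds from copula stability over time and from auxiliary covariates, respectively. Our result needs one study, allows stochastic dependence, and takes no dependence parameter as input. In treating observed heterogeneity as a guide to unobserved heterogeneity, it is close in spirit to Altonji et al. (2005).

**Conditional copulas and random iteration.** Stable rank dependence is the simplifying assumption of copula theory. Derumigny & Fermanian (2017) derive the mixing identity used below and observe that the assumption generally fails after conditioning on sets. We study the laws for which it survives. For a single treatment, our iteration is the posterior matching recursion of Shayevitz & Feder (2011), and its convergence to a step function is known in that setting. Backward composition is a standard way to sample invariant laws (Diaconis & Freedman, 1999), and Fredricks et al. (2005) construct self-similar copulas from affine maps. The new step is to drive one recursion per treatment with a common covariate sequence and to show that this recovers the counterfactual copula.

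## 3 PROBLEM SETUP

**Data and identification.** The data are $N$ independent copies of $(X,A,Y)$, with $X\in\mathcal X\subseteq\mathbb R^d$ and $A\in\{0,\dots,K-1\}$. Let $\mathbf Y=(Y(a))_a$ be the vector of potential outcomes.

**Assumption 1** (Causal assumptions). *$Y=Y(A)$, $\mathbf Y\perp A\mid X$, and $\Pr(A=a\mid X)\ge\eta>0$. Each $F_a(y\mid x)=\Pr\{Y(a)\le y\mid X=x\}$ is continuous in $y$.*

This assumption is maintained throughout. It identifies $F_a(\cdot\mid x)$ and its quantile function $Q_a(\cdot\mid x)$. Let $C_x$ be the copula of $\mathbf Y$ given $X=x$. Following Anonymous (2027), rank dependence is *stable for $X$* if $C_x$ equals a single copula $C$ for almost every $x$.

**Two codings.** Fix a set $S$ with $0<P_X(S)<1$. Let $X^S$ equal $X$ outside $S$ and a single new symbol on $S$. Write $P_S$, $\mathbb E_S$, $F_a(\cdot\mid S)$ and $C_S$ for the covariate law, expectation, marginals and copula given $X\in S$.

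**Assumption 2** (Stability under two codings). *Rank dependence is stable for $X$ and for $X^S$.*

The codings coincide outside $S$, so this is equivalent to $C_x=C_S=C$ for almost every $x$.

**Rank maps.** For $x\in S$, define
$$R_a=F_a\{Y(a)\mid S\},\qquad G_{a,x}(u)=\Pr(R_a\le u\mid X=x).$$
The identified map $G_{a,x}$ converts a rank within $S$ into a rank among individuals with covariate $x$. When the index $a$ is omitted, maps act coordinatewise on vectors. Let
$$\mathcal N_a=\{u\in[0,1]: G_{a,X}(u)=u\ \ P_S\text{-a.s.}\}.$$
We call $X$ *prognostic on $S$ for treatment $a$* if $\mathcal N_a=\{0,1\}$. Equivalently, $F_a(y\mid X)$ is not almost surely constant on $S$ whenever $0<F_a(y\mid S)<1$. Two merged categories whose outcome distributions differ by a location shift suffice.

With $w(u)=\sqrt{u(1-u)}$, the *prognostic strength* is
$$h_a=\inf_{0<u<1}\left\{1-\frac{\mathbb E_S\,w(G_{a,X}(u))}{w(u)}\right\}.\tag{1}$$
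The expression in braces is the squared Hellinger distance between the covariate laws in $S$ below and above rank $u$.

**Policies and regret.** For utilities $\ell_a:\mathbb R^K\to[0,1]$, put $\mu_a(x)=\mathbb E[\ell_a(\mathbf Y)\mid X=x]$. A possibly randomized policy $\pi$ has regret
$$\operatorname{Reg}(\pi)=\mathbb E\big[\max_a\mu_a(X)-\mu_{\pi(X)}(X)\big].$$
The benchmark is the best of all policies under the true joint law. For $K=2$, the *improvement utility* of Anonymous (2027) is $\ell_a(y)=s(y_a-y_{1-a})$, where $s(t)=\min\{(t-\delta)^+/\kappa,1\}$, $\delta\ge0$ and $\kappa>0$.

## 4 POINT IDENTIFICATION UNDER TWO CODINGS

We begin with what one, two and all codings imply in the population. We then turn to learning and to violations of stability.

### 4.1 One, Two, and All Codings

**Proposition 1** (One coding). *Let $K=2$ and $\ell_a(y)=\mathbf 1\{y_a>y_{1-a}\}$, and suppose the observed law is known. Let $r_{\rm cc}$ be the minimax regret over joint laws that are stable for $X$, and $r_{\rm rect}$ the minimax regret over all compatible joint laws. Then*
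$$r_{\rm cc}\le r_{\rm rect}\le 2r_{\rm cc}\log\frac{e}{2r_{\rm cc}},$$
*where the right side is zero if $r_{\rm cc}=0$. See Appendix A.1.*

Thus one coding determines an optimal policy only when no dependence assumption was needed. To analyze the second coding, define the *merge operator* on copulas,
$$(\mathcal MD)(u)=\mathbb E_S\,D\big(G_X(u)\big),\qquad u\in[0,1]^K.$$

**Lemma 1** (Mixing identity). *For $P_S$-almost every $x$, the map $G_{a,x}$ is continuous and nondecreasing, fixes $0$ and $1$, and satisfies $F_a(y\mid x)=G_{a,x}\{F_a(y\mid S)\}$. Moreover,*
$$\mathbb E_S\,G_{a,X}(u)=u,\qquad C_S(u)=\mathbb E_S\,C_X\big(G_X(u)\big).\tag{2}$$
*See Appendix A.2.*

Assumption 2 therefore gives $C=\mathcal MC$. To solve this equation, draw $X_1,X_2,\dots$ independently from $P_S$ and set
$$H_{a,t}=G_{a,X_t}\circ\cdots\circ G_{a,X_1}.$$
All treatments use the same sequence. By (2), $H_{a,t}(u)$ is a bounded martingale. Denote its limit by $H_{a,\infty}(u)$.

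**Theorem 1** (Two codings). *Fix any observed law satisfying Assumption 1.*

*(i) For every copula $D$, the iterates $\mathcal M^tD$ converge uniformly to the copula $D^\infty(u)=\mathbb E\,D(H_\infty(u))$. Under Assumption 2, the identified set for $C$ is exactly $\{D^\infty: D\text{ a copula}\}$. In particular, it is nonempty. Two copulas have the same limit if and only if they agree on $\prod_a\mathcal N_a$.*

*(ii) The law of $(X,\mathbf Y)$ is point identified if and only if $X$ is prognostic on $S$ for all treatments, with at most one exception. In that case, call the unique copula $C^\star$.*

*(iii) If $X$ is prognostic on $S$ for every treatment, there is a vector $\xi=\xi(X_1,X_2,\dots)$ with distribution function $C^\star$ such that $H_{a,\infty}(u)=\mathbf 1\{\xi_a\le u\}$ almost surely for each $a$ and $u$. Furthermore,*
$$\varepsilon_T:=\max_a\sup_u\mathbb E|H_{a,T}(u)-H_{a,\infty}(u)|\to0,\qquad \varepsilon_T\le\tfrac12\big(1-\min_ah_a\big)^T.$$
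*See Appendix A.3.*

The theorem identifies the fraction harmed, the distribution of individual effects, and the optimal policy for any counterfactual utility. It does so throughout the population, however small $S$ is. Continuous treatments are covered as well. If the conditional marginals are identified and $X$ is prognostic at each dose, applying the theorem to finite sets of doses identifies every finite-dimensional distribution of the individual dose-response curve.

**Relation to rank invariance.** If an individual's population rank is the same under all treatments, every subpopulation has the copula $\min_au_a$, so Assumption 2 holds. This copula is a fixed point of $\mathcal M$ exactly when $G_{a,X}$ does not depend on $a$. Sufficiency follows from (2). For necessity, $\mathbb E_S\min_aG_{a,X}(u)=u$ forces all the $G_{a,X}(u)$ to coincide.

Equality of the rank maps is the testable implication of rank invariance studied by Dong & Shen (2018). Assumption 2 thus returns rank invariance within $S$ when that implication holds, and still selects a unique law when it fails. It neither implies nor is implied by rank invariance conditional on $X$.

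Next we ask what happens if stability survives every merge. Here we apply the definitions of Section 3 with $\mathcal X$ in place of $S$, so $R_a$ is the population rank.

**Theorem 2** (All codings). *Suppose $P_X$ is nonatomic and $X$ is prognostic on $\mathcal X$ for every treatment. Then Assumption 2 holds for every $S$ if and only if, for each pair $a,b$, either $R_b=R_a$ almost surely or $R_b=1-R_a$ almost surely. See Appendix A.4.*

No density or smoothness is assumed. Theorem 2 shows that, with prognostic covariates, the only coding-free form of stable rank dependence is perfect dependence.

### 4.2 Finite-Sample Learning of the Optimal Policy

Theorem 1(iii) suggests simulating $\xi$ by inverting the estimated rank maps. We impose the following conditions.

**Assumption 3** (Bounded outcomes and Lipschitz utility). *$|Y(a)|\le B$, and $|\ell_a(y)-\ell_a(y')|\le\sum_bL_{ab}|y_b-y'_b|$, where $L_{ab}\ge0$ and $\sum_bL_{ab}\le L$ for each $a$.*

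The improvement utility has $L=2/\kappa$. So does its average over comparator treatments, for any $K$.

Let $\widehat F_a(\cdot\mid x)$ and $\widehat F_a(\cdot\mid S)$ be fitted distribution functions supported on $[-B,B]$, the latter continuous. Set $\widehat Q_a(v\mid x)=\min\{y\in[-B,B]:\widehat F_a(y\mid x)\ge v\}$. The nuisance error is
$$r=\sup_y\left\{\frac{\mathbb E_X\max_a|\widehat F_a(y\mid X)-F_a(y\mid X)|}{P_X(S)}+\max_a|\widehat F_a(y\mid S)-F_a(y\mid S)|\right\}.$$

**Algorithm 1** Policy learning by rank iteration

**Input:** data, merged set $S$, depth $T$.

1. Split the data and fit the distribution functions on the first part.
2. Divide the $n$ covariates of the second part that lie in $S$ into $m=\lfloor n/T\rfloor$ blocks of length $T$.
3. For block $i$, with entries $X_1,\dots,X_T$, draw one $V\sim\mathrm{Unif}(0,1)$. For each treatment $a$, start from $v=V$ and update
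$$v\leftarrow\widehat F_a\{\widehat Q_a(v\mid X_t)\mid S\},\qquad t=T,\dots,1.$$
Call the final value $\widehat\xi^{\,i}_a$.
4. Set $\widehat\mu_a(x)=m^{-1}\sum_i\ell_a\{\widehat Q(\widehat\xi^{\,i}\mid x)\}$.

**Output:** $\widehat\pi(x)\in\arg\max_a\widehat\mu_a(x)$.

Generating the ranks takes $O(Kn)$ function evaluations. Individual rank maps can be arbitrarily steep, so one might expect errors to grow exponentially with $T$. They do not, because monotone maps that average to the identity preserve expected distances.

**Lemma 2** (Errors accumulate additively). *Let $(\Gamma_t,\Gamma'_t)$ be i.i.d. pairs of random maps of $[0,1]$ into itself. Suppose $\Gamma_t$ is nondecreasing and $\mathbb E\,\Gamma_t(u)=u$. Let $Z_t=\Gamma_t(Z_{t-1})$ and $Z'_t=\Gamma'_t(Z'_{t-1})$ start at the same point. With $e(u)=\mathbb E|\Gamma_1(u)-\Gamma'_1(u)|$,*
$$\mathbb E|Z_T-Z'_T|\le\sum_{t=0}^{T-1}\mathbb E\,e(Z'_t).$$
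*See Appendix A.5.*

**Theorem 3** (Regret against the true optimum). *Suppose Assumptions 1–3 hold and $X$ is prognostic on $S$ for every treatment. Conditionally on the first part of the data and on $n\ge T$,*
$$\mathbb E\operatorname{Reg}(\widehat\pi)\le\sqrt{\frac{2\log(2K)}{m}}+4BL\{(T+1)r+\varepsilon_T\}.$$
*See Appendix A.6.*

If $r\to0$ and $n\to\infty$, the regret vanishes for a slowly increasing depth. If $\min_ah_a\ge h>0$, the choice $T=\lceil h^{-1}\log n\rceil$ gives regret of order
$$\sqrt{\frac{\log(2K)\log n}{hn}}+BL\left(\frac{r\log n}{h}+\frac1n\right).$$

The factor $1/h$ is intrinsic to the problem. Take $K=2$, the improvement utility, $\mathcal X=\{1,\dots,J\}$ and $S=\{1,\dots,J-1\}$. Let $\mathcal F_h$ contain all laws satisfying Assumptions 1–3 with $P_X(S)\ge\eta$ and $\min_ah_a\ge h$.

**Theorem 4** (Minimax regret). *Let $J\ge9$, $\eta\le1/2$ and $B\ge9(\delta+\kappa)$. For all $0<h\le1/8$ and $N\ge h^{-3}$,*
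$$\frac{c}{h\sqrt N}\le\inf_{\widehat\pi}\sup_{P\in\mathcal F_h}\mathbb E_P\operatorname{Reg}(\widehat\pi)\le\frac{c'}{h\sqrt N}.$$
*Here $c>0$ is absolute, and $c'$ depends only on $J$, $\eta$ and $B/\kappa$. See Appendix A.7.*

The upper bound uses a resampling version of Algorithm 1. It achieves the root-$N$ rate although the copula may be singular and no two potential outcomes are ever observed together.

### 4.3 Sensitivity to Violations of Stability

The copula $C^\star$ is a functional of the observed law whether or not Assumption 2 holds. The next result assumes stability for neither coding.

**Proposition 2** (Comparison and sensitivity). *Let $K=2$, and let $X$ be prognostic on $S$ for some treatment $a$.*

*(i) If $C_x\le C_S$ pointwise for almost every $x\in S$, then $C_S\le C^\star$. If instead $C_x\ge C_S$, then $C_S\ge C^\star$. Both bounds are attained.*

*(ii) If $h_a>0$ and $\rho=\mathbb E_S\|C_X-C_S\|_\infty>0$, then*
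$$\|C_S-C^\star\|_\infty\le\rho\left\{2+\frac{\log(1/\rho)}{h_a}\right\}.$$

*(iii) For the improvement utility and outcomes bounded by $B$, a policy that is optimal under $C^\star$ has true regret at most*
$$\frac{8B}{\kappa}\big\{\mathbb E\|C_X-C_S\|_\infty+\|C_S-C^\star\|_\infty\big\}.$$
*See Appendix A.8.*

Part (i) requires only a judgment about direction. If conditioning on the covariates weakens the concordance of the potential outcomes, then $C^\star$ is the sharp upper bound on their copula.

## 5 EXAMPLES

### 5.1 Normal Regression with an Unknown Error Copula

Suppose that on $S$ the covariates include $Z\sim N(0,I)$ and
$$Y(a)=\beta_a^\top Z+\sigma_a\epsilon_a,\qquad \|\beta_a\|^2+\sigma_a^2=1,\quad 0<\sigma_a<1.$$
Each $\epsilon_a$ is standard normal given $X$, but their joint law is unrestricted.

For independent copies $Z_t$ of $Z$, let $\zeta_a=\sum_{t\ge1}\sigma_a^{t-1}\beta_a^\top Z_t$. This vector has standard normal marginals and the same law as $(\beta_a^\top Z+\sigma_a\zeta_a)_a$. Its copula is therefore a fixed point of $\mathcal M$. By Theorem 1, Assumption 2 forces the errors to be jointly Gaussian, with
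$$\operatorname{corr}(\epsilon_a,\epsilon_b)=\frac{\beta_a^\top\beta_b}{1-\sigma_a\sigma_b}.$$
The right side is available from separate regressions in the treatment arms.

### 5.2 Copulas Allowed by the Model

Fix any copula $D$ and an integer $M\ge2$. Let $S$ index the cells of the uniform $M^K$ grid, with the probabilities assigned by $D$. Set $G_{a,x}(u)=\min\{(Mu-x_a+1)^+,1\}$. Then $X$ is prognostic for every treatment, and $C^\star$ is a self-similar copula of the kind constructed by Fredricks et al. (2005).

At grid points the rank maps take values in $\{0,1\}$, so $C^\star=\mathcal MC^\star$ agrees with $D$ there. Hence $\|C^\star-D\|_\infty\le K/M$. The copulas allowed by the model are dense in the set of all copulas, and the observed law selects among them.

## 6 CONCLUSION

Stable rank dependence permits every copula when it is imposed for one coding. With prognostic covariates, it permits exactly one when it also survives a merge, and only perfect dependence when it survives every merge. In the middle case, the true optimal policy is learnable for any finite number of treatments.

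Assumption 2 is stronger than the assumption of Anonymous (2027), and Theorem 1(i) shows that data cannot refute it. Different merged sets can give different copulas, so $S$ should be chosen on substantive grounds. Such disagreement does refute stability under those merges jointly. Our results are theoretical and require continuous outcomes. We have not determined minimax rates for continuous covariates.

## A DETAILED PROOFS

### A.1 Proof of Proposition 1

Clearly $r_{\rm cc}\le r_{\rm rect}$, and a fair coin gives $r_{\rm rect}\le1/2$. Define
$$d_\pm(x)=\sup_y\pm\{F_1(y\mid x)-F_0(y\mid x)\},\qquad \nu=\{1-2\max(d_+,d_-)\}^+.$$
For every $y$, $\mu_0(x)\ge\Pr\{Y(1)\le y<Y(0)\mid x\}\ge F_1(y\mid x)-F_0(y\mid x)$. Thus $\mu_0\ge d_+$, and similarly $\mu_1\ge d_-$. Since $\mu_0+\mu_1\le1$, choosing treatment $0$ exactly when $d_+\ge d_-$ gives $r_{\rm rect}\le\mathbb E\,\nu(X)$.

Fix $z\in(0,1)$ and let $t=(1-z)/2$. Couple the conditional ranks by $U_1=U_0+t\bmod1$ at every $x$. If $\nu(x)>z$, then $d_+(x)<t$. On the event $U_0<1-t$,
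$$F_1\{Y(0)\mid x\}\le U_0+d_+(x)<U_1,$$
so $Y(1)>Y(0)$. Hence $\mu_1(x)-\mu_0(x)\ge1-2t=z$. The transposed copula gives $\mu_0(x)-\mu_1(x)\ge z$.

The regrets of any policy under these two stable laws sum to at least $z\Pr\{\nu(X)>z\}$. Therefore
$$\mathbb E\,\nu(X)\le\int_0^1\min\{1,2r_{\rm cc}/z\}\,dz=2r_{\rm cc}\log\frac e{2r_{\rm cc}}.\qquad\square$$

### A.2 Proof of Lemma 1

The continuous function $F_a(\cdot\mid S)$ has countably many maximal intervals of constancy. Each has probability zero given $X\in S$. Hence all of them have probability zero given $X=x$, for $P_S$-almost every $x$. For such $x$, $G_{a,x}(0)=0$, $G_{a,x}(1)=1$, and $G_{a,x}\{F_a(y\mid S)\}=F_a(y\mid x)$. The nondecreasing map $G_{a,x}$ is therefore onto $[0,1]$, and so it is continuous.

Given $X\in S$, the vector $R$ has uniform marginals and distribution function $C_S$. Each event $\{R_a\le u_a\}$ restricts $Y(a)$ to a lower half-line, so Sklar's theorem gives $\Pr(R\le u\mid X=x)=C_x(G_x(u))$. Averaging over $S$ proves (2). $\square$

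We will repeatedly use the following consequence of monotonicity and (2):
$$\mathbb E_S|G_{a,X}(u)-G_{a,X}(u')|=|u-u'|.\tag{3}$$

### A.3 Proof of Theorem 1

**Step 1: Reduction to fixed points.** Given a copula $D$, draw $(X,A)$ from its observed law and $U\sim D$ independently. Set $Y(a)=Q_a(U_a\mid X)$. This construction satisfies Assumption 1, reproduces the observed law, and has $C_x=D$. By Lemma 1, its copula on $S$ is $\mathcal MD$.

Thus $\mathcal M$ maps copulas to copulas, and the constructed law satisfies Assumption 2 if $\mathcal MD=D$. Conversely, Assumption 2 implies $\mathcal MC=C$. The identified set is therefore the set of fixed points of $\mathcal M$.

**Step 2: The martingale limit.** The function $v_a(u)=\mathbb E_S\{G_{a,X}(u)-u\}^2$ is continuous, with zero set $\mathcal N_a$. Bounded martingales converge almost surely and in $L^2$, so
$$\mathbb E\,v_a(H_{a,\infty}(u))=\lim_t\mathbb E\,v_a(H_{a,t}(u))=\lim_t\mathbb E\{H_{a,t+1}(u)-H_{a,t}(u)\}^2=0.$$
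Hence $H_{a,\infty}(u)\in\mathcal N_a$ almost surely.

**Step 3: The identified set.** By induction, $\mathcal M^tD(u)=\mathbb E\,D(H_t(u))$, which converges to $D^\infty(u)$. Copulas are 1-Lipschitz in each coordinate, so the convergence is uniform and $D^\infty$ is a copula. Since $\mathcal M$ is nonexpansive in the supremum norm, $D^\infty$ is a fixed point. Every fixed point is its own limit.

By Step 2, $D^\infty$ depends only on the restriction of $D$ to $\prod_a\mathcal N_a$. It equals $D$ on that set, because the chains started there do not move. This proves (i).

If at most one $\mathcal N_a$ differs from $\{0,1\}$, each point of $\prod_a\mathcal N_a$ has at most one coordinate in $(0,1)$. All copulas agree at such points. Otherwise, the product contains a point with two coordinates in $(0,1)$ and the rest equal to $1$. The copulas $\prod_au_a$ and $\min_au_a$ differ there. Given the continuous conditional marginals, the copula and the joint law determine each other. This proves (ii).

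**Step 4: The sampler.** Under the hypothesis of (iii), $H_{a,\infty}(u)$ is Bernoulli with mean $u$. Define
$$\xi_a=\inf\{q\in\mathbb Q\cap[0,1]:H_{a,\infty}(q)=1\}.$$
For rationals $q<u<q'$, both $\mathbf 1\{\xi_a\le u\}$ and $H_{a,\infty}(u)$ lie almost surely between $H_{a,\infty}(q)$ and $H_{a,\infty}(q')$. The means of these bounds differ by $q'-q$, so the two variables are almost surely equal. Thus $\xi_a$ is uniform, which also settles $u\in\{0,1\}$. Taking $D(u)=\prod_au_a$ in (i) gives $C^\star(u)=\Pr(\xi\le u)$.

The function $u\mapsto\mathbb E|H_{a,T}(u)-H_{a,\infty}(u)|$ tends to zero pointwise and is 2-Lipschitz by (3). Hence $\varepsilon_T\to0$. Iterating (1) gives
$$\mathbb E\,w(H_{a,t}(u))\le\tfrac12(1-h_a)^t.\tag{4}$$
Given $X_1,\dots,X_T$, the limit is Bernoulli with mean $H_{a,T}(u)$. The expected error is therefore $2\,\mathbb E\,w(H_{a,T}(u))^2$. Since $2w^2\le w$, (4) completes the proof. $\square$

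### A.4 Proof of Theorem 2

Suppose all population ranks are equal or reversed. Then the outcomes are strictly monotone functions of one variable. Every conditional law with continuous marginals has the copula determined by these directions, which proves sufficiency.

For necessity, fix two treatments and label them $0$ and $1$. Let $C$ be their common bivariate copula, $\gamma$ its measure, and $\Sigma=\operatorname{supp}\gamma\cap(0,1)^2$.

**Step 1: Reweighting.** For bounded measurable $\psi$ with $\mathbb E\,\psi(X)=0$, and $p=(u,v)$, put
$$d_\psi(p)=(f_\psi(u),g_\psi(v))=\mathbb E[\psi(X)G_X(p)],\qquad\Phi_\psi(p)=p+d_\psi(p).$$
By (3), $f_\psi$ and $g_\psi$ are $\|\psi\|_\infty$-Lipschitz. They vanish at $0$ and $1$. If $\|\psi\|_\infty<1$, then $\Phi_\psi$ is a product of increasing homeomorphisms of $[0,1]$, and $\Phi_\psi^{-1}(z)$ is jointly continuous in $(\psi,z)$.

We use Lyapunov's convexity theorem in the following form. On a nonatomic space, any weight $0\le\omega\le1$ can be replaced by the indicator of a set without changing the integrals of finitely many given integrable functions. Fix $p$, and apply it to $\omega=(1+\psi)/2$ and the functions $1$, $G_{0,x}(u)$, $G_{1,x}(v)$ and $C(G_x(p))$. The resulting set has probability $1/2$ and, by hypothesis, copula $C$. Sklar's theorem on that set gives
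$$C(\Phi_\psi(p))=\mathbb E\big[\{1+\psi(X)\}\mathbf 1\{R\le p\}\big],\qquad\|\psi\|_\infty<1.\tag{5}$$

Taking $\psi=0$ shows that $R\sim\gamma$. Taking increments over a rectangle $I$ gives $\gamma(\Phi_\psi I)\ge(1-\|\psi\|_\infty)\gamma(I)$. Consequently,
$$\Phi_\psi(\Sigma)\subseteq\Sigma.\tag{6}$$

The right side of (5) is affine in $\psi$. Apply it to $\varphi+s\psi$, with $\|\varphi\|_\infty<1$, $s$ near zero, and $p=\Phi_\varphi^{-1}(z)$. It shows that $C$ is affine on a short segment centered at $z$ in the direction
$$e(\varphi,\psi,z)=d_\psi\big(\Phi_\varphi^{-1}(z)\big).$$

**Step 2: These directions cannot turn at a point of $\Sigma$.** Let $z_0\in\Sigma$. Let $(\varphi_\lambda,\psi_\lambda)$, $\lambda\in[0,1]$, be a continuous path with $\|\varphi_\lambda\|_\infty<1$. Suppose the first coordinate of $e(\varphi_\lambda,\psi_\lambda,z_0)$ never vanishes. We claim that the slope of this vector is constant in $\lambda$.

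Suppose not. By continuity and the intermediate value theorem, there are an open disc $O\subset(0,1)^2$ around $z_0$ and an open interval of slopes, each attained at every $z\in O$ for some $\lambda$. For each slope $k$ in this interval, $C$ is locally affine, and hence affine, on every chord of $O$ with slope $k$. Therefore
$$(\partial_u+k\partial_v)^2C=0\quad\text{on }O$$
in the sense of distributions. This polynomial in $k$ vanishes on an interval, so its linear coefficient vanishes. Thus $\gamma=\partial_u\partial_vC=0$ on $O$, contradicting $z_0\in\Sigma$.

**Step 3: A slope field on $\Sigma$.** Fix $z=(u,v)\in\Sigma$. The set $\{\psi:f_\psi(u)>0\}$ is open and convex. It is nonempty because $X$ is prognostic. Step 2 with $\varphi=0$ shows that $g_\psi(v)/f_\psi(u)$ equals a constant $k(z)$ on this set. By linearity, $g_\psi(v)=k(z)f_\psi(u)$ for every bounded mean-zero $\psi$. That is,
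$$G_{1,X}(v)-v=k(z)\{G_{0,X}(u)-u\}\quad\text{almost surely}.\tag{7}$$
We have $k(z)\ne0$ because $X$ is prognostic for treatment $1$. Also, $k$ is continuous on $\Sigma$, since (7) expresses it as a covariance divided by a positive variance.

**Step 4: $\Sigma$ contains whole lines.** Choose $\psi$ with $f_\psi(u)>0$. For small $|s|$, the points $z_s=z+s\,d_\psi(z)=\Phi_{s\psi}(z)$ belong to $\Sigma$ by (6). They fill a segment through $z$ with slope $k(z)$.

Apply Step 2 at $z_s$ to the path $(\lambda s\psi,\psi)$. For small $|s|$, the first coordinate of the direction is positive along the whole path, by continuity. At $\lambda=0$ the direction is $d_\psi(z_s)$, with slope $k(z_s)$. At $\lambda=1$ it is $d_\psi(z)$, with slope $k(z)$. Hence $k(z_s)=k(z)$.

Let $\Lambda$ be the intersection of $(0,1)^2$ with the line through $z$ of slope $k(z)$. The set $\{z'\in\Lambda\cap\Sigma:k(z')=k(z)\}$ is nonempty and closed in $\Lambda$. The preceding argument shows that it is open. It is therefore all of $\Lambda$.

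**Step 5: The line is a diagonal.** By continuity, (7) extends to both endpoints of $\Lambda$. At an endpoint, one coordinate lies in $\{0,1\}$, so one side of (7) vanishes. Since $k(z)\neq0$ and $X$ is prognostic, the other coordinate also lies in $\{0,1\}$. Thus $\Lambda$ joins two corners and, having finite nonzero slope, is a diagonal.

The two diagonals cannot both occur, because $k(1/2,1/2)$ has only one value. Since $\gamma$ gives no mass to the boundary, either $R_1=R_0$ almost surely or $R_1=1-R_0$ almost surely. $\square$

### A.5 Proof of Lemma 2

We have
$$|Z_{t+1}-Z'_{t+1}|\le|\Gamma_{t+1}(Z_t)-\Gamma_{t+1}(Z'_t)|+|\Gamma_{t+1}(Z'_t)-\Gamma'_{t+1}(Z'_t)|.$$
Given the past, the first term has mean $|Z_t-Z'_t|$, as in (3). The second has mean $e(Z'_t)$. Take expectations and sum over $t$. $\square$

### A.6 Proof of Theorem 3

**Step 1: Estimated rank maps.** Let $y_a(u)=\max\{y\in[-B,B]:\widehat F_a(y\mid S)\le u\}$ and $\widehat G_{a,x}(u)=\widehat F_a\{y_a(u)\mid x\}$. Continuity gives $\widehat F_a\{y_a(u)\mid S\}=u$. Writing $y=y_a(u)$, Lemma 1 and (3) give
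$$\mathbb E_S|\widehat G_{a,X}(u)-G_{a,X}(u)|\le\mathbb E_S|\widehat F_a(y\mid X)-F_a(y\mid X)|+|F_a(y\mid S)-u|\le r.$$

**Step 2: Coupling.** For all $u,v\in[0,1]$,
$$\widehat F_a\{\widehat Q_a(v\mid x)\mid S\}\le u\iff\widehat Q_a(v\mid x)\le y_a(u)\iff v\le\widehat G_{a,x}(u).$$
Within a block, it follows that $\widehat\xi_a\le u$ if and only if $V\le\widehat H_{a,T}(u)$, where $\widehat H_{a,T}=\widehat G_{a,X_T}\circ\cdots\circ\widehat G_{a,X_1}$.

Extend the block to an infinite i.i.d. sequence and construct $\xi$ from it. Theorem 1(iii) and Lemma 2 give
$$\Pr\big(\mathbf 1\{\widehat\xi_a\le u\}\ne\mathbf 1\{\xi_a\le u\}\big)=\mathbb E|\widehat H_{a,T}(u)-H_{a,\infty}(u)|\le Tr+\varepsilon_T.\tag{8}$$
This one coupling serves all treatments simultaneously.

**Step 3: Regret.** Integrate (8) at $u=\widehat F_b(y\mid x)$ over $y\in[-B,B]$. This bounds $\mathbb E|\widehat Q_b(\widehat\xi_b\mid x)-\widehat Q_b(\xi_b\mid x)|$ by $2B(Tr+\varepsilon_T)$. Since $\xi_b$ is uniform,
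$$\mathbb E|\widehat Q_b(\xi_b\mid x)-Q_b(\xi_b\mid x)|=\int_{-B}^B|\widehat F_b(y\mid x)-F_b(y\mid x)|\,dy.$$
By Theorem 1, $\mu_a(x)=\mathbb E\,\ell_a\{Q(\xi\mid x)\}$. Writing $\bar\mu_a(x)=\mathbb E\,\widehat\mu_a(x)$, Assumption 3 yields
$$\mathbb E_X\max_a|\bar\mu_a(X)-\mu_a(X)|\le2BL\{(T+1)r+\varepsilon_T\}.$$

For fixed $x$, each $\widehat\mu_a(x)$ averages $m$ independent variables in $[0,1]$. Hoeffding's maximal inequality gives $\mathbb E\max_a|\widehat\mu_a(x)-\bar\mu_a(x)|\le\sqrt{\log(2K)/(2m)}$. The theorem now follows from
$$\operatorname{Reg}(\widehat\pi)\le2\,\mathbb E_X\max_a|\widehat\mu_a(X)-\mu_a(X)|.\tag{9}$$
$\square$

### A.7 Proof of Theorem 4

**Step 1: The learner.** Condition on the number $n\ge1$ of observations in $S$. Let $p_x=P_S(\{x\})$, with empirical frequency $\widehat p_x$. Let $\widehat F_a(\cdot\mid x)$ be the empirical distribution function of the $n_{xa}$ outcomes in cell $(x,a)$, or a point mass at zero if the cell is empty. Put $\widehat F_a(\cdot\mid S)=\sum_x\widehat p_x\widehat F_a(\cdot\mid x)$.

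For $\widehat p_x>0$, define $\widehat G_{a,x}$ by linear interpolation through the points $(\widehat F_a(y\mid S),\widehat F_a(y\mid x))$, $y\in\mathbb R$. These maps are continuous and nondecreasing, and $\sum_x\widehat p_x\widehat G_{a,x}(u)=u$.

Compose them along $T=\lceil h^{-1}\log(2N)\rceil$ independent draws $\widehat X_t\sim\widehat p$ to obtain $\widehat H_{a,T}$. With an independent uniform $V$, set $\widehat\xi_a=\min\{u:\widehat H_{a,T}(u)\ge V\}$. Given the data, $\widehat\xi_a$ is uniform. The learner maximizes
$$\widehat\mu_a(x)=\mathbb E[\ell_a\{\widehat Q(\widehat\xi\mid x)\}\mid\text{data}].$$
If $n=0$, take $\widehat\xi_a=V$.

**Step 2: Upper bound.** Given the data, couple each $\widehat X_t$ maximally with $X_t\sim p$, independently over $t$. The sequence $(X_t)$ is then i.i.d. and independent of the data. Fix $a$ and $0<u\le1/2$, and choose $y$ with $F_a(y\mid S)=u$. Put
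$$E_1=\sum_x\widehat p_x|\widehat F_a(y\mid x)-F_a(y\mid x)|,\qquad E_2=\sum_x|\widehat p_x-p_x|F_a(y\mid x).$$
The conditional mean of $|\widehat F_a(y\mid\widehat X_1)-F_a(y\mid X_1)|$ is at most $E_1+E_2$. Hence $|\widehat F_a(y\mid S)-u|\le E_1+E_2$ as well. The empirical version of (3) then gives
$$e(u):=\mathbb E\big[|\widehat G_{a,\widehat X_1}(u)-G_{a,X_1}(u)|\mid\text{data}\big]\le2(E_1+E_2).$$

By Cauchy–Schwarz, $\mathbb EE_2\le\sum_x\sqrt{p_x/n}\,F_a(y\mid x)\le\sqrt{Ju/n}$. Given all covariates and treatments, the expected error in cell $(x,a)$ is at most
$$\sqrt{\frac{2F_a(y\mid x)}{n_{xa}+1}}+\frac1{n_{xa}+1}.$$
By exchangeability, weighting by $\widehat p_x$ amounts to multiplying by $p_x$ and conditioning on the first covariate being $x$. Under that conditioning, $n_{xa}$ dominates a $\mathrm{Binomial}(n-1,\eta p_x)$ variable, so $\mathbb E(n_{xa}+1)^{-1}\le(n\eta p_x)^{-1}$. Therefore
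$$\mathbb EE_1\le\sqrt{\frac{2Ju}{n\eta}}+\frac J{n\eta}.$$

For $u>1/2$, replace $F_a$ by $1-F_a$. Also $e(0)=e(1)=0$. Thus $\mathbb E\,e(u)\lesssim w(u)/\sqrt n+1/n$ for all $u$, with a constant depending on $J$ and $\eta$. Apply Lemma 2 given the data, with $\Gamma=\widehat G$, and use (4):
$$\mathbb E|\widehat H_{a,T}(u)-H_{a,\infty}(u)|\lesssim\frac1{h\sqrt n}+\frac Tn+\varepsilon_T.$$
Now average over $n$, using $\mathbb E(n+1)^{-1}\le(N\eta)^{-1}$ and the bound $1$ when $n=0$. The disagreement probability in (8) is $O(1/(h\sqrt N))$, uniformly in $u$.

Integrating at $u=F_b(y\mid x)$ gives $\mathbb E|Q_b(\widehat\xi_b\mid x)-Q_b(\xi_b\mid x)|\lesssim B/(h\sqrt N)$. Since $\widehat\xi_b$ is conditionally uniform, replacing $Q_b$ by $\widehat Q_b$ costs $\int|\widehat F_b-F_b|\,dy$. By the same cell bound, the mean of this cost over the data and $X$ is $O(B/\sqrt N)$. Inequality (9) proves the upper bound.

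**Step 3: A family of laws.** Let $\lambda$ be the power of two in $(\sqrt h/16,\sqrt h/8]$. On $[0,1/2]$, define
$$\tau_1(u)=\operatorname{dist}(u,2\lambda\mathbb Z),\quad \tau_2(u)=\operatorname{dist}(u+\tfrac\lambda2,2\lambda\mathbb Z)-\tfrac\lambda2,\quad b(u)=\tfrac14-|u-\tfrac14|.$$
All three vanish at $0$ and $1/2$. Extend them by zero to $[0,1]$. For $\theta\in[0,1]$, use eight covariate values in $S$:

| Type | Number of values | $P_S$-mass of each | $G_{0,x}(u)$ | $G_{1,x}(u)$ |
|---|---|---|---|---|
| I | 2 | $2h$ | $\min(2u,1)$ or $(2u-1)^+$ | same as $G_{0,x}$ |
| II | 4 | $(1-4h)/6$ | $u\pm\tau_1(u)$ or $u\pm\tau_2(u)$ | same as $G_{0,x}$ |
| III | 2 | $(1-4h)/6$ | $u$ | $u\pm\theta b(u)$ |

All maps are continuous and nondecreasing, and each pair averages to the identity. By concavity, no pair increases the mean of $w$. The type I pair multiplies it by at most $1/\sqrt2$. Hence $h_a\ge4h(1-1/\sqrt2)\ge h$.

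At $\theta=0$ the two treatments have the same maps, so $\xi_0=\xi_1$. For every $\theta$, their maps agree on $\{0,1/2,1\}$ and preserve this set. Thus
$$\{\xi_0\le1/2\}=\{\xi_1\le1/2\}\quad\text{almost surely}.\tag{10}$$

**Step 4: The perturbation is amplified by $1/h$.** Take $\theta=N^{-1/2}\le h^{3/2}$. Define
$$Z_t=H_{0,t}(\tfrac14),\qquad \Delta_t=H_{1,t}(\tfrac14)-Z_t,\qquad\beta=\Pr(\xi_0>\tfrac14,\ \xi_1\le\tfrac14)=\tfrac12\mathbb E|\Delta_\infty|.$$
The process $|\Delta_t|$ is a submartingale. When $\Delta_t=0$, a type III draw raises it to $\theta b(Z_t)$, and such a draw has probability at least $1/6$. Therefore
$$\mathbb E|\Delta_{t+1}|-\mathbb E|\Delta_t|\ge\frac\theta6\,\mathbb E[b(Z_t)\mathbf 1\{\Delta_t=0\}].\tag{11}$$

Let $t_0=\lfloor1/(32h)\rfloor$. For $t\le t_0$, we have three bounds.

- A type I draw occurs by time $t$ with probability at most $4ht_0\le1/8$.
- Given no such draw, $Z$ is a martingale with increments bounded by $\lambda$. By Chebyshev's inequality, $|Z_t-1/4|>1/16$ has conditional probability at most $256t_0\lambda^2\le1/8$.
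- Lemma 2 gives $\mathbb E|\Delta_t|\le t\theta/4$, so $\Pr(|\Delta_t|>\lambda/2)\le t_0\theta/(2\lambda)\le1/4$.

With probability at least $1/2$, therefore, $|Z_t-1/4|\le1/16$ and $|\Delta_t|\le\lambda/2$. The breakpoints of $\tau_1$ in $(0,1/2)$ are at least $\lambda/2$ away from those of $\tau_2$. On this event, one of the two functions is thus linear, with slope $\pm1$, between the positions of the two chains. So one type II map sends both chains to the same point.

That map is drawn with probability at least $1/12$, and it moves $Z_t$ by at most $\lambda\le1/16$. Then $\Delta_{t+1}=0$ and $b(Z_{t+1})\ge1/8$. The expectation in (11) is therefore at least $1/192$ for $1\le t\le t_0$, and it equals $1/4$ at $t=0$. Summing gives
$$\beta\ge\frac{(t_0+1)\theta}{2304}\ge\frac{2^{-17}}{h\sqrt N}.\tag{12}$$

**Step 5: Opposite optimal decisions.** Keep this value of $\beta$, noting that $\beta\le1/4$. Define
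$$q_0(u)=(\delta+\kappa)\big[u+4\cdot\mathbf 1\{u>\tfrac14\}+4\cdot\mathbf 1\{u>\tfrac{1+\beta}2\}\big],$$
$$q_1(u)=(\delta+\kappa)\big[u+2+4\cdot\mathbf 1\{u>\tfrac14\}\big].$$
These are the quantile functions of continuous distributions $F_a$ on $[-B,B]$. Put $F_a(y\mid x)=G_{a,x}\{F_a(y)\}$ on $S$, and $F_a(y\mid J)=F_a(y)$. Give $S$ and $\{J\}$ probability $1/2$ each, and assign treatment by a fair coin. Theorem 1 gives laws $P_0,P_\theta\in\mathcal F_h$, which use the same $q_0$ and $q_1$.

The two potential outcomes always differ by at least $\delta+\kappa$, so the utility is the indicator of the larger one. At $X=J$, the outcome vector is distributed as $(q_0(\xi_0),q_1(\xi_1))$. Treatment $0$ is better exactly on
$$\{\xi_0>\tfrac{1+\beta}2\}\ \cup\ \{\tfrac14<\xi_0\le\tfrac{1+\beta}2,\ \xi_1\le\tfrac14\}.$$
This event has probability $(1-\beta)/2$ under $P_0$. By (10), it has probability $(1+\beta)/2$ under $P_\theta$. The optimal decisions at $J$ are opposite, and a wrong decision contributes $\beta/2$ to the regret.

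The observed laws differ only for treated units of type III, whose rank density is $1\pm\theta b'(u)$. The chi-squared divergence per observation is at most $\theta^2/24$. The Kullback–Leibler divergence between the samples is thus at most $1/24$, and Pinsker's inequality bounds their total variation distance by $1/4$. The two expected regrets of any learner sum to at least $3\beta/8$. Together with (12), this proves the lower bound. $\square$

### A.8 Proof of Proposition 2

(i) If $C_x\le C_S$ on $S$, then (2) gives $C_S\le\mathcal MC_S$. Since $\mathcal M$ preserves order, $C_S\le\mathcal M^tC_S\to C^\star$. The reverse case is identical. The law constructed from $C^\star$ in Appendix A.3 attains both bounds.

(ii) By (2), $\|C_S-\mathcal MC_S\|_\infty\le\rho$. Nonexpansiveness gives $\|C_S-\mathcal M^TC_S\|_\infty\le T\rho$. By the Fréchet bounds, two bivariate copulas differ at $u$ by at most $\min(u_a,1-u_a)\le w(u_a)$. Inequality (4), which holds for each treatment separately, then gives
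$$\|\mathcal M^TC_S-C^\star\|_\infty=\|\mathcal M^TC_S-\mathcal M^TC^\star\|_\infty\le\tfrac12e^{-h_aT}.$$
Take $T=\lceil h_a^{-1}\log(1/\rho)\rceil$.

(iii) We have $s(t)=\kappa^{-1}\{(t-\delta)^+-(t-\delta-\kappa)^+\}$. For $z\ge0$,
$$\mathbb E\big[\{Y(1)-Y(0)-z\}^+\mid x\big]=\int_{-B}^B\big[F_0(y\mid x)-C_x\{F_0(y\mid x),F_1(y+z\mid x)\}\big]\,dy.$$
The same identity holds with the treatments exchanged. Replacing $C_x$ by $C^\star$ therefore changes each $\mu_a(x)$ by at most $(4B/\kappa)\|C_x-C^\star\|_\infty$. Apply (9) and the triangle inequality. $\square$
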